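# Clustered Federated Learning: Exponential Trade-offs between Models and Communication for Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustered Federated Learning starts from the assumption that the clients form $k$ *congruent* clusters, each sharing a minimizer. Its guarantees, however, also require the clients of a cluster to be similar. We study what congruence alone allows, for convex losses with 1-Lipschitz gradients and cluster minimizers in the unit ball. The goal is a short list of models that offers every client a gradient of norm at most $\varepsilon$.

For small $\varepsilon$, $k\ge\varepsilon^{-3}$ and integers $3\le a\le c/\varepsilon$, a list of $k^a$ models costs $k^{\Theta(1/(a\varepsilon^2))}$ bits per client, in the worst case over dimensions up to $k$ and populations up to $k^{7a}$. The cost is exponential even for two clusters. There, polynomially many models require $\exp(\varepsilon^{-2+o(1)})$ bits per client, and no protocol keeps both the list and the communication below $\exp(c\varepsilon^{-1/3})$. The lower bounds allow randomness, interaction and arbitrary local computation, and use losses with exponentially long descriptions. The matching protocol uses only gradients, but places no limit on the server's computation.

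## I. Introduction

In Federated Learning, $m$ clients hold private losses $r_1,\dots,r_m$ and train one model by exchanging messages with a server. When no single model fits everybody, it is natural to train several. Sattler, Müller and Samek [1] call a set of clients *congruent* if one model minimizes all of their risks. They pose the problem of learning when the population is a union of $k$ congruent sets. We study the smooth convex case, writing $\mathbb B$ for the unit ball of $\mathbb R^d$.

**Assumption 1 ("Congruent Clusters").** *Each $r_i:\mathbb R^d\to\mathbb R$ is convex and has a 1-Lipschitz gradient. There are $\theta_1^*,\dots,\theta_k^*\in\mathbb B$ and a map $I:[m]\to[k]$ such that $\theta^*_{I(i)}$ minimizes $r_i$ for every $i$.*

The algorithm of [1] repeatedly bi-partitions the clients according to the cosine similarity of their gradients, and stops when all gradients are small. Following this stopping rule, we say that $\theta$ *serves* client $i$ if

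$$\|\nabla r_i(\theta)\|\le\varepsilon .$$

The guarantee in [1] rests on a Separation Theorem, in which the clients of a cluster share a data distribution and their gradients have small relative error. Congruent clients need not be alike in this way: their losses may have nothing in common except a minimizer.

One might hope to close this gap with a better similarity measure, with more rounds, or by accepting more than $k$ models. We show that none of these avoids an exponential cost. Let $M$ be the number of models and $T$ the number of bits per client. In the parameter range of Corollary 2, which requires $k\ge\varepsilon^{-3}$, the optimal trade-off is

$$\log_k M\cdot\log_k T=\Theta(\varepsilon^{-2}). \tag{1}$$

For $k=2$ we determine the exponent of $1/\varepsilon$ in $\ln T$ when $M$, $m$ and $d$ are polynomial in $1/\varepsilon$. We also show that the problem remains exponentially hard when exponentially many models are allowed.

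Section II presents the lower bounds and their consequence for bi-partitioning. Section III gives the matching protocol. We discuss earlier work in Section IV and the scope of the model in Section V. The geometric proofs are in the Supplement. Throughout, $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants.

## II. Lower Bounds under Congruence

**Definition 1.** Fix $m,d,k,\varepsilon$ and let $M,T\ge1$. In an *$(M,T)$-protocol*, the clients share random coins and write at most $mT$ bits in total on a public blackboard. The blackboard and the coins determine a list of at most $M$ models. Whenever Assumption 1 holds, with probability at least $2/3$ every client is served by some model on the list.

Rounds and local computation are unrestricted. A server knows only the blackboard and the coins, so its messages are free.

We first look at a single cluster. Suppose that $\theta$ does not serve client $i$, and let $g=\nabla r_i(\theta)/\|\nabla r_i(\theta)\|$. Smooth convex functions satisfy the co-coercivity inequality $\langle\nabla r_i(\theta),\theta-\theta^*_{I(i)}\rangle\ge\|\nabla r_i(\theta)\|^2$. Hence

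$$\langle g,\theta^*_{I(i)}-\theta\rangle<-\varepsilon. \tag{2}$$

For $k=1$, start at $\theta=0$. While some client is unserved, it announces a unit vector $\hat g$ within $\varepsilon/4$ of $g$, and $\theta$ moves to $\theta-\varepsilon\hat g/2$. By (2), $\|\theta-\theta_1^*\|^2$ stays at most 1 and drops by at least $\varepsilon^2/2$ per step. One cluster therefore needs at most $2/\varepsilon^2$ steps of $m+O(d\ln(2/\varepsilon))$ bits each.

With several clusters, the server does not know which minimizer (2) refers to. We exploit this by hiding the true $k$-tuple of minimizers among many decoys.

**Definition 2 (Decoy System).** An *$(m,N,r,\eta)$-decoy system* consists of vectors $a_i\in\mathbb B$ for $i\in[m]$ and $x_{j,l}\in\mathbb B$ for $j\in[N]$, $l\in[k]$, such that:

- **(D1)** For all $i$ and $j$ there is an $l$ with $\langle a_i,x_{j,l}\rangle\ge3\eta$.
- **(D2)** If $\bar a$ is an average of $r$ vectors $a_i$ with distinct indices $i$, and $\bar x$ is an average of $r$ vectors $x_{j,l}$ with distinct indices $j$, then $\langle\bar a,\bar x\rangle<\eta$.

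**Lemma 1.** *Suppose an $(m,N,r,\eta)$-decoy system exists in $\mathbb R^d$ with $\eta\ge\varepsilon$, $m\ge\max\{Mr,C\}$ and $N\ge m^4T$. Then there is no $(M,T)$-protocol.*

*Proof.* In promise set disjointness, $m$ players hold sets $A_i\subseteq[N]$. The sets are either pairwise disjoint, or share one element and are otherwise disjoint. Telling the two cases apart with error at most $1/3$ requires $\Omega(N/m^2)$ bits on a blackboard [2]. We show that an $(M,T)$-protocol would solve this problem too cheaply.

Each player first announces whether its set is empty. If one is, the answer is "disjoint". Otherwise, let $l(i,j)$ be an index given by (D1). Player $i$ forms

$$K_i=\operatorname{conv}\{x_{j,l(i,j)}:j\in A_i\},\qquad r_i(\theta)=\tfrac12\operatorname{dist}(\theta,K_i)^2 .$$

This loss is convex, its gradient is 1-Lipschitz, and $\|\nabla r_i(\theta)\|=\operatorname{dist}(\theta,K_i)$. The players run the protocol, announce whether they are served, and answer "intersecting" if all are.

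If the sets share an element $j$, Assumption 1 holds with $\theta_l^*=x_{j,l}$. The answer is then correct with probability at least $2/3$.

Now let the sets be disjoint, and suppose that one model serves a set $U$ of $r$ clients. Let $z_i$ be its projection onto $K_i$, and let $\bar z$ and $\bar a$ be the averages of $z_i$ and $a_i$ over $U$. We have $\|z_i-\bar z\|\le2\varepsilon$ and $\langle a_i,z_i\rangle\ge3\eta$, so $\langle\bar a,\bar z\rangle\ge\eta$.

On the other hand, $\bar z$ is a convex combination of averages that take one vertex from each $K_i$, $i\in U$. These vertices have distinct indices $j$, so (D2) gives $\langle\bar a,\bar z\rangle<\eta$, a contradiction. Thus $M$ models serve fewer than $m$ clients, and the answer is always correct.

The players have written at most $m(T+2)\le3mT$ bits. For $m\ge C$ this contradicts the lower bound $\Omega(N/m^2)=\Omega(m^2T)$. ∎

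The Supplement constructs three decoy systems, which give the following theorems.

**Theorem 1 (Many Clusters).** *Let $\varepsilon\le c$, and let the integers $k,M,T$ satisfy $\max\{k,1/\varepsilon\}\le M\le T$ and $k\ge\ln^2M$. If*

$$\log_kM\cdot\log_kT\le c\,\varepsilon^{-2},$$

*then for some $d\le\varepsilon^{-2}\ln k$ and $m=Md^2\le M^7$ there is no $(M,T)$-protocol.*

In Theorem 1 the decoys are independent random vectors, and (D1) holds because one of $k$ attempts is likely to succeed. With only two attempts, (D1) has to be enforced by algebra. We do this in two ways, with a cubic polynomial and with a divisibility property of Reed–Muller codes.

**Theorem 2 (Two Clusters).** *Let $k=2$.*

*(a) Let $\varepsilon\le c$ and let $1/\varepsilon\le M\le T$ be integers with $\ln M\cdot\ln T\le c\,\varepsilon^{-2/3}$. Then for some $d\le\varepsilon^{-2}$ and $m\le M\varepsilon^{-4}$ there is no $(M,T)$-protocol.*

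*(b) Fix an integer $A\ge1$ and $\zeta\in(0,1)$. For every sufficiently small $\varepsilon$ there is a $d\le\varepsilon^{-2}$ such that, with $m=d^{A+2}$ clients, there is no $\big(\varepsilon^{-A},\exp(\varepsilon^{-2+\zeta})\big)$-protocol.*

**Remark 1.** Two-cluster instances satisfy Assumption 1 for every $k\ge2$, so Theorem 2 extends to all such $k$. In part (a) we may take $M=T=\exp(\Theta(\varepsilon^{-1/3}))$. Then $d$ and $1/\varepsilon$ are polylogarithmic in $m$. Two models would suffice, yet $m/\operatorname{polylog}m$ bits per client are not enough to find even $m/\operatorname{polylog}m$ models that serve everybody.

### A. Consequence for Bi-Partitioning

The central step of [1] is a correct bi-partitioning. Under congruence alone, no replacement for the cosine criterion makes this step cheap.

**Corollary 1.** *Fix $\zeta\in(0,1)$ and let $k=2$. For infinitely many $d$, with $m=d^3$, the following task requires $\exp(d^{1-\zeta})$ bits per client: under Assumption 1, with probability at least $2/3$, split the clients into two groups that each have a common minimizer in $\mathbb B$.*

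*Proof.* Take $d$ from Theorem 2(b) with $A=1$. In its proof, $d\to\infty$ as $\varepsilon\to0$. If the split costs $T$ bits per client, running the single-cluster method on both groups gives a $(2,T+\varepsilon^{-O(1)})$-protocol. Hence $T\ge\exp(\varepsilon^{-2+\zeta})-\varepsilon^{-O(1)}$. For small $\varepsilon$ this exceeds $\exp(\varepsilon^{-2+2\zeta})\ge\exp(d^{1-\zeta})$. ∎

## III. A Matching Protocol

The server keeps all hypotheses about the minimizers and the clustering that are consistent with the messages so far. It looks for a model that many clients can reject only by refuting a noticeable share of these hypotheses. The next lemma, proved in the Supplement, provides such a model.

**Lemma 2 (Deep Point Lemma).** *Let $(\Omega,\mu)$ be a finite probability space and $X:\Omega\to\mathbb B$. Let $E_i$, $i\in S$, be finitely many events of probability $1/k$, where $k\ge2$. Let $\alpha\ge2$ and $0<\rho\le1$. Then there are $y\in\mathbb B$ and $U\subseteq S$ with $|U|\ge|S|/(4k^\alpha)$ such that, for all $i\in U$ and all unit vectors $g$,*

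$$\mu\big(E_i\cap\{\langle g,X-y\rangle\ge-2\rho\}\big)\ \ge\ \delta:=\frac{\rho^2}{256}\,k^{-\alpha-2-64/(\alpha\rho^2)} .$$

Set $\rho=\varepsilon/5$. Choose $\rho$-nets $\mathcal N$ of $\mathbb B$ and $\mathcal G$ of the unit sphere, each of size at most $(3/\rho)^d$. A *hypothesis* is an element $h=(x_1,\dots,x_k,J)$ of $V_0=\mathcal N^k\times[k]^m$. Put

$$M=\lceil8k^\alpha\ln(2m)\rceil,\qquad R=M+\delta^{-1}\ln|V_0| .$$

**Algorithm 1: Propose and Refute**

Start with $V=V_0$, $S=[m]$ and an empty list. While $V$ and $S$ are nonempty and the list has fewer than $M$ models:

1. Apply Lemma 2 to the uniform distribution on $V\times[k]$, with $X(h,l)=x_l$ and $E_i=\{(h,l):J(i)=l\}$ for $i\in S$. Obtain $y$ and $U$.
2. Draw $\lceil\log_2(3R)\rceil$ independent uniform clients from $U$. Each reports whether $y$ serves it.
3. If some sampled client $i$ is not served, the first such client sends a $\hat g\in\mathcal G$ within $\rho$ of its normalized gradient at $y$. Delete from $V$ every hypothesis with $\langle\hat g,x_{J(i)}-y\rangle\ge-2\rho$.
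4. Otherwise add $y$ to the list, poll the clients in $S$, and remove those that $y$ serves.

**Theorem 3.** *For all $m,d\ge1$, $k\ge2$, $\alpha\ge2$ and $0<\varepsilon\le1$, Algorithm 1 is an $(M,T)$-protocol with*

$$M=\lceil8k^\alpha\ln(2m)\rceil,\qquad T=d^2\ln(2m)\,k^{C\left(\alpha+1/(\alpha\varepsilon^2)\right)} .$$

*Proof.* Round the true minimizers to points $x_l^*\in\mathcal N$ and take $J=I$. In step 3, (2) and $\|\theta^*_{I(i)}-y\|\le2$ give

$$\langle\hat g,x^*_{I(i)}-y\rangle<-\varepsilon+2\rho+\rho=-2\rho .$$

So this hypothesis is never deleted. By Lemma 2, each execution of step 3 deletes at least a fraction $\delta$ of $V$. Hence there are at most $R$ iterations.

In any iteration, a model that serves less than half of $U$ passes step 2 with probability at most $1/(3R)$. With probability at least $2/3$, therefore, every accepted model removes at least a fraction $1/(8k^\alpha)$ of $S$. Then $M$ such models leave fewer than one client.

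The total number of bits is at most

$$mM+R\big(\lceil\log_2(3R)\rceil+\lceil d\log_2(3/\rho)\rceil\big).$$

Let $\Lambda=k^{\alpha+1/(\alpha\varepsilon^2)}$, so that $\Lambda\ge\max\{k^2,2^{2/\varepsilon}\}$. Then $\delta^{-1}\le\Lambda^{O(1)}$. Since $\ln|V_0|\le kd\ln(3/\rho)+m\ln k$, we get $R\le md\Lambda^{O(1)}$, and the bound on $T$ follows. On inputs that violate Assumption 1, we stop when this budget is used up. ∎

**Corollary 2 (Optimal Trade-off).** *Let $\varepsilon\le c$ and $k\ge\varepsilon^{-3}$, and let $a$ be an integer with $3\le a\le c/\varepsilon$. The least $T$ for which $(k^a,T)$-protocols exist for all $d\le k$ and $m\le k^{7a}$ is*

$$T=k^{\Theta(1/(a\varepsilon^2))},$$

*with absolute implied constants.*

*Proof.* For small $\varepsilon$, $k$ is large and $\ln^2(k^a)\le\varepsilon^{-2}\ln^2k\le k$.

For the upper bound, apply Theorem 3 with $\alpha=a-1$. Since $\ln(2m)\le8\sqrt k$, it uses at most $k^a$ models. Since $\alpha\le1/(a\varepsilon^2)$, its cost is as claimed.

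For the lower bound, apply Theorem 1 with $M=k^a$ and $T=k^{\lfloor c/(a\varepsilon^2)\rfloor}\ge M$. ∎

## IV. Related Work

Guarantees for clustered federated learning typically add similarity within clusters, and separation between them, to the existence of cluster minimizers [1], [3], [4]. Werner et al. [4] give a three-client example with stochastic gradients on which the algorithm of [1] fails. Our bounds concern all protocols.

The closest hardness result is due to Deng and Qiao [5]. They study collaborative learning when $k$ classifiers fit all users, and show that the associated empirical risk minimization is NP-hard, using graph coloring. Their obstacle is computational. Ours is unconditional, holds for convex losses, and persists when exponentially many models are allowed.

Finding an approximate common point of convex sets takes polynomial communication [6]. Braverman et al. [7] study inputs given as convex hulls and derive polynomial lower bounds from set disjointness. Alistarh and Korhonen [8] use set disjointness for an exponential bound, but their losses are non-convex. To our knowledge, neither an exponential communication bound under Assumption 1 nor the trade-off (1) was known.

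Several of our tools are borrowed. Algorithm 1 follows the halving principle of online learning [9], and Lemma 2 uses Eldan's stochastic localization [10]. The lemma is a relative of the dimension-free centerpoint and weak-net theorems of Adiprasito et al. [11]. The balanced case $M=T$ of Theorem 1 resembles Matoušek's $\exp(\Omega(\sqrt d))$ lower bound for weak nets [12]. Theorem 2(a) is inspired by the stability of inner products on large rectangles, familiar from the Gap-Hamming problem [13]. Restricting polynomials to random curves is standard in local decoding, and using symmetry to identify a densest sublattice is a known device in the geometry of numbers.

## V. Implementation Considerations

### A. Description Length

A client in our hard instances may hold exponentially many points. This is unavoidable for an exponential communication bound, since a client whose loss has a short description can simply transmit it. For the same reason, the lower bounds do not apply to losses that can be approximated well from a small, transmittable sample. The single-cluster method of Section II, by contrast, is cheap whatever the description length.

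### B. Computation and Scaling

Clients in Algorithm 1 only evaluate gradients at proposed models. The server, however, maintains an exponentially large set. The algorithm shows that the lower bound is tight and is not meant for practical use.

For $L$-Lipschitz gradients and minimizers of norm at most $B$, all results hold with $\varepsilon$ replaced by $\varepsilon/(LB)$.

## VI. Conclusion

For smooth convex losses, one congruent cluster can be served with polynomial communication, but two cannot in the worst case. An efficient version of the guarantee of [1] therefore needs some hypothesis beyond congruence.

In the range of Corollary 2, extra models and communication trade off according to (1). For $k=2$ and polynomially many models, clients and dimensions, Theorems 2(b) and 3 give a cost of $\exp(\varepsilon^{-2+o(1)})$. We have not determined the whole curve for $k=2$. When models and communication are balanced, our bounds place the exponent of $1/\varepsilon$ in $\ln T$ between $1/3$ and $1$.

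## VII. Supplement

### A. Proving the Lower Bounds

The proofs have three parts:

- Lemma 3 bounds all large averages of a random family of vectors, which will give (D2).
- Lemma 4 constructs a random vector with Gaussian tails whose sum along every low-degree curve is far from zero.
- We then build the three decoy systems and apply Lemma 1.

**Lemma 3.** *Let $\xi_1,\dots,\xi_s$, with $s\ge5$, be independent random vectors in $\mathbb R^n$ of norm at most $b$. Let $\lambda>0$ satisfy $\Pr[\langle u,\xi_j\rangle>\lambda]\le s^{-2}$ for all $j$ and all unit vectors $u$, and let $r\ge nb/\lambda$. Then with probability at least $1-1/s$,*

$$\Big\|\sum_{j\in J}\xi_j\Big\|\le4\lambda r\qquad\text{for all }J\subseteq[s]\text{ with }|J|\le r .$$

*Proof.* Take a $1/2$-net of the unit sphere with at most $5^n$ points. The probability that some net point $u$ has $\langle u,\xi_j\rangle>\lambda$ for $n+1$ indices is at most $5^ns^{n+1}s^{-2(n+1)}\le1/s$. Otherwise, each sum has inner product at most $\lambda r+nb\le2\lambda r$ with every net point. Its norm is at most twice that. ∎

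For the next lemma, fix integers $v\ge3$ and $D\ge2$. For a prime $p$, put $n=p^v$ and index the coordinates of $\mathbb R^n$ by $\mathbb F_p^v$. A *curve* is a map $\Gamma:\mathbb F_p\to\mathbb F_p^v$ whose coordinates are polynomials of degree less than $D$. Write $w_\Gamma=\sum_{s\in\mathbb F_p}e_{\Gamma(s)}$.

**Lemma 4.** *Let $\beta=(2Dv)^{-v}$. For all sufficiently large primes $p$ there is a random vector $\xi\in\mathbb R^n$ such that:*

1. *$\|\xi\|_\infty\le\sqrt{\ln n}$ always;*
2. *$\Pr[\langle u,\xi\rangle>\lambda]\le6e^{-\pi\lambda^2}$ for all unit vectors $u$ and all $\lambda>0$;*
3. *$|\langle w_\Gamma,\xi\rangle|\ge p^{\beta/2}/2$ always, for every curve $\Gamma$.*

*Proof.* Let $L\subseteq\mathbb Z^n$ be the lattice of vectors that reduce modulo $p$ to the value table of a polynomial of total degree at most $(p-2)/D$. For large $p$, these tables form a space of dimension $\binom{\lfloor(p-2)/D\rfloor+v}{v}\ge\beta n$. Hence $\det L\le p^{(1-\beta)n}$.

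We claim that every nonzero sublattice $L'$ of the dual lattice $L^*$ satisfies

$$\det(L')^{1/\operatorname{rank}L'}\ge p^{\beta-1}. \tag{3}$$

Among the sublattices that minimize the left side, there is a unique one of largest rank, and it is the intersection of $L^*$ with its span. This is the first step of the canonical filtration [15], [16]. By uniqueness, its span is invariant under every isometry that preserves $L^*$.

The affine group of $\mathbb F_p^v$ permutes the coordinates 2-transitively and preserves $L$, hence also $L^*$. By 2-transitivity, its only nonzero invariant subspaces are $\mathbb R\mathbf 1$, $\mathbf 1^\perp$ and $\mathbb R^n$. So three cases suffice:

- Since $L^*\subseteq p^{-1}\mathbb Z^n$, we have $\det(L^*\cap\mathbb R\mathbf 1)\ge\sqrt n/p\ge1$.
- Since $\mathbf 1$ is a primitive vector of $L$, we have $\det(L^*\cap\mathbf 1^\perp)=\sqrt n/\det L\ge p^{(\beta-1)(n-1)}$.
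- Finally, $\det L^*=1/\det L\ge p^{(\beta-1)n}$.

This proves (3).

The reverse Minkowski theorem [15] states that if all sublattices of a lattice in $\mathbb R^n$ have determinant at least 1, then the sum of $e^{-\pi t^2\|w\|^2}$ over its points $w$ is at most $3/2$ for $t=10(\log n+2)$. Apply it to $p^{1-\beta}L^*$. With $\sigma=p^{1-\beta/2}$ and $p$ large, it gives

$$\sum_{w\in L^*\setminus\{0\}}e^{-\pi\sigma^2\|w\|^2}\le\tfrac12 .$$

By Poisson summation, for every shift $b\in\mathbb R^n$,

$$Z(b):=\sum_{x\in L+b}e^{-\pi\|x\|^2/\sigma^2}\in\Big[\frac12,\frac32\Big]\cdot\frac{\sigma^n}{\det L}.$$

Draw $X$ from $L+\frac12\mathbf 1$ with probability proportional to $e^{-\pi\|X\|^2/\sigma^2}$. Completing the square gives

$$\mathbb E\,e^{\langle z,X/\sigma\rangle}=e^{\|z\|^2/(4\pi)}\,\frac{Z\big(\frac12\mathbf 1-\frac{\sigma z}{2\pi}\big)}{Z(\frac12\mathbf 1)}\le3e^{\|z\|^2/(4\pi)} .$$

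Hence $\Pr[\langle u,X/\sigma\rangle>\lambda]\le3e^{-\pi\lambda^2}$ for unit $u$. In particular, $\|X/\sigma\|_\infty\le\sqrt{\ln n}$ holds with probability at least $1-6n^{1-\pi}\ge1/2$. Let $\xi$ be $X/\sigma$ conditioned on this event. Properties 1 and 2 follow.

If $f$ has total degree at most $(p-2)/D$, then $f\circ\Gamma$ has degree at most $p-2$, so its values sum to zero in $\mathbb F_p$. Thus $\langle w_\Gamma,x\rangle\in p\mathbb Z$ for all $x\in L$. It follows that $\langle w_\Gamma,X\rangle\in p/2+p\mathbb Z$, which gives property 3. ∎

**Proof of Theorem 1.** Since $k\ge\ln^2(1/\varepsilon)$, we may assume that $k$ and $M$ are large. Put

$$d=\Big\lfloor\frac{\ln k}{100\varepsilon^2}\Big\rfloor,\qquad r=d^2,\qquad m=Mr,\qquad N=m^4T,\qquad\eta=\varepsilon .$$

Then $\ln k/(200\varepsilon^2)\le d\le M^3$, so $m\le M^7$ and $2Nk\le T^{31}$.

Draw the $a_i$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. For $j\le2N$ and $l\le k$, draw $x_{j,l}$ independently from the centered Gaussian with covariance $\mathrm{Id}/(4d)$, and replace it by $0$ if its norm exceeds 1. A replacement has probability at most $e^{-d/2}\le1/k$.

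Let $G$ be a standard normal variable. For fixed $a_i$ and large $k$,

$$\Pr[\langle a_i,x_{j,l}\rangle\ge3\varepsilon]\ \ge\ \Pr[G\ge0.6\sqrt{\ln k}]-1/k\ \ge\ k^{-1/4}.$$

A given $j$ therefore violates (D1) with probability at most $m\exp(-k^{3/4})\le M^7\exp(-\ln^{3/2}M)\le1/4$. By Markov's inequality, with probability at least $1/2$ there are $N$ indices $j$ that satisfy (D1). We keep these.

Lemma 3 applies to the $a_i$ with $\lambda=2\sqrt{\ln m/d}$, and to all $2Nk$ vectors $x_{j,l}$ with $\lambda=\sqrt{\ln(2Nk)/d}$. So with positive probability we also have, for all averages in (D2),

$$\langle\bar a,\bar x\rangle\le\frac{32\sqrt{\ln m\,\ln(2Nk)}}{d}\le C\varepsilon^2\sqrt{\log_kM\,\log_kT}<\varepsilon,$$

provided $c$ is small enough. Lemma 1 completes the proof. ∎

**Proof of Theorem 2(a).** Put

$$n=\lfloor(144\varepsilon)^{-2/3}\rfloor,\qquad\eta=\frac1{144n^{3/2}}\ge\varepsilon,\qquad r=n^5,\qquad m=Mr,\qquad N=m^4T .$$

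Then $m\le M\varepsilon^{-4}\le M^5$ and $N\le T^{21}$.

For $u\in\{\pm1\}^n$ and $q\in\{1,2,3\}$, let $\psi_q(u)$ be the vector of all products of $q$ distinct coordinates of $u$. Its norm is at most $n^{q/2}$. For sign vectors $u,u'$ write

$$s=\langle u,u'\rangle/\sqrt n,\qquad h_q=q!\,n^{-q/2}\langle\psi_q(u),\psi_q(u')\rangle .$$

Newton's identities give $h_1=s$, $h_2=s^2-1$ and $h_3=s^3-(3-2/n)s$. Define

$$P_1=s=h_1,\qquad P_2=1-s^2-s^3=-(3-2/n)h_1-h_2-h_3,$$

and write $P_l=\sum_qb_{lq}h_q$. For every real $s$ we have $\max\{P_1,P_2\}\ge1/2$. Indeed, $P_2\ge23/27$ for $s\le0$, and $P_2\ge5/8$ for $0\le s\le1/2$.

Draw independent uniform sign vectors $u_1,\dots,u_m$ and $u_1',\dots,u_N'$, and set

$$a_i=\tfrac12\big(n^{-q/2}\psi_q(u_i)\big)_{q\le3},\qquad x_{j,l}=\frac1{12n^{3/2}}\big(q!\,b_{lq}\,\psi_q(u'_j)\big)_{q\le3}.$$

Each of the three blocks has norm at most $1/2$, so these vectors lie in $\mathbb B$. Their dimension is at most $n^3\le\varepsilon^{-2}$. We have $\langle a_i,x_{j,l}\rangle=6\eta\,P_l(u_i,u_j')$, which gives (D1).

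For (D2) we use hypercontractivity [14]: a polynomial $f$ of degree $q$ in uniform signs satisfies $\|f\|_t\le t^{q/2}\|f\|_2$ for $t\ge2$. Taking $t=2\ln m$ and using Markov's inequality, we see that Lemma 3 applies to the vectors $\psi_q(u_i)$ with $\lambda=e(2\ln m)^{q/2}$. It applies likewise to the $\psi_q(u_j')$, with $N$ in place of $m$. Fix an outcome for which all six conclusions hold.

Let $\kappa=\sqrt{4\ln m\ln N/n}$. The hypothesis gives $\kappa\le C\sqrt c$. For all index sets $U,J$ of size at most $r$, Cauchy–Schwarz gives

$$\frac1{r^2}\Big|\sum_{i\in U,\,j\in J}h_q(u_i,u'_j)\Big|\le16e^2\,q!\,\kappa^q\le800\kappa .$$

Split the indices in $\bar x$ according to $l$. Since $\sum_{l,q}|b_{lq}|\le6$, we obtain $\langle\bar a,\bar x\rangle\le6\eta\cdot6\cdot800\kappa<\eta$ for small $c$. Lemma 1 completes the proof. ∎

**Proof of Theorem 2(b).** Choose $v\ge7$ with $2(v-6)/(v+2)\ge2-\zeta$, and let $D=(A+2)v+1$. Choose a prime $p$ between $\frac12\varepsilon^{-2/(v+2)}$ and $\varepsilon^{-2/(v+2)}$. Put

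$$d=n=p^v,\qquad r=n^2,\qquad m=n^{A+2}=p^{D-1},\qquad N=\lfloor\exp(p^{v-5})\rfloor,\qquad\eta=\frac{D+2}{p\sqrt n}.$$

For small $\varepsilon$ we have $\varepsilon^{-1}\le n\le\varepsilon^{-2}$, $\eta\ge\varepsilon$ and $m\ge\varepsilon^{-A}r$. Since $\varepsilon^{-2+\zeta}\le(2p)^{v-6}$, also $N\ge m^4\exp(\varepsilon^{-2+\zeta})$. It remains to construct the decoy system.

Draw independent uniform curves $\Gamma_1,\dots,\Gamma_m$ and independent copies $\xi_1,\dots,\xi_N$ of the vector in Lemma 4. Set

$$a_i=\frac{w_{\Gamma_i}}p,\qquad x_{j,1}=-x_{j,2}=\frac{\xi_j}{\sqrt{n\ln n}} .$$

These vectors lie in $\mathbb B$. Property 3 gives (D1), because $p^{\beta/2}/(2\sqrt{\ln n})\ge3(D+2)$ for large $p$.

Call a curve *bad* for a set $W\subseteq\mathbb F_p^v$ if $\Gamma(s)\in W$ for at least $D$ values of $s$. The values of a uniform curve are $D$-wise independent and uniform. So if $|W|\le n/p^2$, a curve is bad with probability at most $p^D\cdot p^{-2D}=p^{-D}$. The probability that some such $W$ has $n$ bad curves among our $m$ is at most $2^n(mp^{-D})^n=(2/p)^n$.

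Fix an outcome in which this does not happen and in which the conclusion of Lemma 3 holds for the $\xi_j$ with $\lambda=\sqrt{\ln N}$.

Take averages $\bar a,\bar x$ as in (D2), and let $y=\sqrt n\,\bar x$. Then $\|y\|_\infty\le1$. Splitting the average by sign gives $\|y\|\le8\sqrt{\ln N}$. Hence the set $W$ of coordinates where $|y|>1/p$ has size at most $64p^{v-3}\le n/p^2$.

A curve that is not bad for $W$ has $\langle w_\Gamma,y\rangle\le(D-1)+1=D$, and every curve has $\langle w_\Gamma,y\rangle\le p$. Therefore

$$p\sqrt n\,\langle\bar a,\bar x\rangle\le D+\frac{np}r<D+2 .$$

This is (D2), and Lemma 1 completes the proof. ∎

### B. Proving the Deep Point Lemma

We observe $X$ through Gaussian noise and take $y$ to be the posterior mean. The $\alpha$-th moment of the posterior probability of $E_i$ grows whenever conditioning on $E_i$ would move this mean. As the moment is bounded, there must be a noise level at which the mean hardly moves.

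**Proof of Lemma 2.** For $t\ge0$ and $z\in\mathbb R^d$ define

$$\ell=e^{\langle z,X\rangle-t\|X\|^2/2},\qquad F=\mathbb E_\mu\,\ell,\qquad F_i=\mathbb E_\mu[\ell\,\mathbf 1_{E_i}] .$$

Let $\mu_{t,z}$ have density $\ell/F$ with respect to $\mu$. Under $\mu_{t,z}$, the event $E_i$ has probability $p_i=F_i/F$, the mean of $X$ is $y=\nabla_z\ln F$, and the mean of $X$ given $E_i$ is $y_i=\nabla_z\ln F_i$.

*Choosing $t$.* The operator $\mathcal L=\partial_t+\frac12\Delta_z$ annihilates $F$ and $F_i$. Every smooth positive function $H$ satisfies $\mathcal LH/H=\mathcal L\ln H+\frac12\|\nabla_z\ln H\|^2$. For $G_i=F_i^\alpha F^{1-\alpha}=p_i^\alpha F$ this yields

$$\frac{\mathcal LG_i}{G_i}=\frac{\|\alpha y_i+(1-\alpha)y\|^2-\alpha\|y_i\|^2-(1-\alpha)\|y\|^2}2=\frac{\alpha(\alpha-1)}2\|y_i-y\|^2 .$$

Let $\nu_t$ be the law under which $i$ is uniform in $S$ and $z$ is an independent centered Gaussian with covariance $t\,\mathrm{Id}$. Put $\Psi(t)=\mathbb E_{\nu_t}G_i$. The functions involved and their derivatives grow at most exponentially in $\|z\|$, so $\Psi'(t)=\mathbb E_{\nu_t}\mathcal LG_i\ge0$. Thus

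$$k^{-\alpha}=\Psi(0)\le\Psi(t)\le\mathbb E_{\nu_t}F=1 .$$

Let $P_t$ and $Q_t$ be the probability measures with densities $F$ and $G_i/\Psi(t)$ with respect to $\nu_t$. Then

$$\frac{dQ_t}{dP_t}\le(kp_i)^\alpha\le k^\alpha,\qquad(\ln\Psi)'(t)=\frac{\alpha(\alpha-1)}2\,\mathbb E_{Q_t}\|y_i-y\|^2 . \tag{4}$$

Set $\tau=16\ln k/(\alpha\rho^2)$. Since $\ln\Psi$ increases by at most $\alpha\ln k$, the mean value theorem gives a $t\in(0,\tau)$ with

$$\mathbb E_{Q_t}\|y_i-y\|^2\le\frac{2\ln k}{(\alpha-1)\tau}\le\frac{\rho^2}4 . \tag{5}$$

*Choosing $z$.* Let $\chi(z)=\mathbb E_\mu(\ell/F)^2$. Let $X'$ be an independent copy of $X$, with weight $\ell'$. Jensen's inequality gives $1/F\le\mathbb E_\mu[1/\ell']$, and integrating over the Gaussian $z$ gives

$$\mathbb E_{P_t}\chi\le\mathbb E_{\nu_t}\mathbb E_{\mu\otimes\mu}\frac{\ell^2}{\ell'}=\mathbb E_{\mu\otimes\mu}\,e^{t\|X-X'\|^2}\le e^{4\tau}. \tag{6}$$

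Call $(i,z)$ *good* if

$$\|y_i-y\|\le\rho,\qquad p_i\ge\frac1{2k},\qquad\chi(z)\le4k^\alpha e^{4\tau}.$$

Each condition fails with $Q_t$-probability at most $1/4$. For the first, use (5) and Markov's inequality. For the second, (4) bounds the probability by $2^{-\alpha}$. For the third, combine (4), (6) and Markov's inequality.

The good pairs thus have $Q_t$-probability at least $1/4$, and by (4) their $P_t$-probability is at least $1/(4k^\alpha)$. Under $P_t$, the index $i$ is uniform and independent of $z$. So for some $z$, the set $U=\{i:(i,z)\text{ is good}\}$ has at least $|S|/(4k^\alpha)$ elements. Fix this $z$ and the corresponding $y\in\mathbb B$.

*Bounding the depth.* Let $i\in U$, let $g$ be a unit vector, and put $Y=\langle g,X-y\rangle$. We have $Y\le2$, and the mean of $Y$ under $\mu_{t,z}(\cdot\mid E_i)$ is at least $-\rho$. Hence $Y\ge-2\rho$ with conditional probability at least $\rho/(2+2\rho)\ge\rho/4$.

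The event $E=E_i\cap\{Y\ge-2\rho\}$ therefore has $\mu_{t,z}(E)\ge\rho/(8k)$. By Cauchy–Schwarz, $\mu_{t,z}(E)^2\le\chi(z)\,\mu(E)$, so

$$\mu(E)\ge\frac{\rho^2}{64k^2}\cdot\frac{e^{-4\tau}}{4k^\alpha}=\delta. \qquad∎$$
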